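# Short Proofs and Corrected Guarantees for Selective Sampling-based Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling-based sparse subspace clustering (S⁵C) represents a dataset using a small, greedily chosen dictionary. The main theorem of Matsushima and Brbić asserts that, for $L$ subspaces of dimension $d$, it attains the subspace detection property after $\tilde O(dL+L^2)$ iterations. We show that this theorem is false as stated, so no proof at full strength exists: the algorithm can need exponentially many iterations in $d$. We then give short, self-contained proofs of corrected statements, with coherence measured between points and subspaces. Within the published number of iterations there are no false connections, and with high probability at most $d$ columns per subspace vanish. A one-line change to the sampling rule gives the full property with certainty in $(d+1)L$ iterations. For the unchanged algorithm and $d\ge2$, we prove the full property after a number of iterations that is exponential in $d$ but independent of the number of data points.

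## 1 Introduction

Sparse subspace clustering (SSC) [2] writes each of $N$ data points as a sparse combination of the others and clusters the resulting graph. Its usual correctness criterion, the subspace detection property (SDP), asks that each point use at least one other point, and only points of its own subspace. To reduce the cost of SSC, Matsushima and Brbić [1] proposed S⁵C, which grows a shared dictionary by probing random data points.

Their main result [1, Theorem 1] states that if the regularization parameter $\lambda$ lies between the coherence $\mu$ and the persistent inradius $\check r$, then SDP holds with probability at least $1-\delta$ once the number of iterations reaches

$$T_0=2dL+2L^2\log(2L/\delta).$$

We do not prove this statement, because it has counterexamples. They persist after the definition of coherence is adjusted and degenerate cases are excluded. One must also change the conclusion, the sampling rule or the number of iterations, and we prove a result for each choice.

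The proofs rest on one observation: probing a point whose representation is zero enlarges the dictionary, and this can happen at most $d+1$ times per subspace. Together with a direct comparison of objective values, this yields the full SDP for a modified sampling rule (Theorem 1(b)). That proof consists of two short lemmas and a count. It needs neither the facet argument nor the concentration inequality of [1], and it uses no lemma of that paper.

### 1.1 Related work

**Algorithmic aspect.** The algorithm and the persistent inradius are due to [1]. Adding points that violate optimality conditions is the principle of active set methods such as [8]. Our modified rule probes an unrepresented point, in the spirit of the farthest first search of [9], which selects the worst represented point.

**Theoretical aspect.** Comparing an inradius with a coherence goes back to [3] and, for the LASSO, to [4]. The point-to-subspace coherence that we use appears in [6, 7]. You, Robinson and Vidal [5, Lemma 2] pay a factor of the inradius to pass to point-to-point coherence, a factor missing from [1]. Our Lemma 1 corrects [1, Lemma 1], and Theorem 1(c) follows the plan of [1] of collecting $d$ points per subspace. The volume bound for sphere packings, the exponential moment method and the greedy Gilbert–Varshamov construction used below are classical. We know of no later proof or correction of the theorem of [1]. Table 1 compares the statements.

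Table 1: Relation to the published statement. Our results assume $N/L>d$ and use the coherence $\nu$ of Definition 3.

| | Probes | Range of $\lambda$ | Iterations | Conclusion |
|---|---|---|---|---|
| [1, Theorem 1] (false) | uniform | $[\mu,\check r)$ | $T_0$ | SDP |
| Theorem 1(a) | uniform | $[\nu,\check r)$ | $L\log(L/\delta)$ | SDP except for at most $dL$ zero columns |
| Theorem 1(b) | zero columns | $[\nu,\check r)$ | $(d+1)L$ | SDP, with certainty |
| Theorem 1(c) | uniform | $[\nu,\check r^2)$ | $2L(d+\log(L/\delta))$ | SDP of the symmetrized matrix |
| Theorem 2 ($d\ge2$) | uniform | $[\nu,\check r)$ | $2\cdot5^dL(d+\log(L/\delta))$ | SDP |

## 2 Sparse subspace clustering

Let $x_1,\dots,x_N$ be unit vectors. Their indices are partitioned into classes $S_1,\dots,S_L$ of size $N/L$, and the points of $S_\ell$ lie in a $d$-dimensional subspace $\mathcal S_\ell$. Given $\lambda>0$ and a dictionary $S\subset[N]$, column $c_i$ of the representation matrix $C$ is any minimizer of

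$$F_i(c)=\tfrac12\Big\|x_i-\sum_j c(j)x_j\Big\|^2+\lambda\|c\|_1,\qquad \operatorname{supp}c\subset S\setminus\{i\}.$$

The affinity matrix passed to spectral clustering is $W=|C|+|C|^\top$.

Write $r_i=x_i-\sum_jC_{ji}x_j$ for the residual. The minimizers are characterized by the usual optimality conditions: for all $j\in S\setminus\{i\}$,

$$|\langle x_j,r_i\rangle|\le\lambda,\qquad\text{and}\qquad \langle x_j,r_i\rangle=\lambda\operatorname{sign}C_{ji}\ \text{ if }C_{ji}\ne0.\tag{1}$$

By strict convexity of the squared norm, all minimizers have the same residual, and hence the same $\ell_1$ norm. Therefore

$$c_i=0\iff|\langle x_j,x_i\rangle|\le\lambda\ \text{ for all }j\in S\setminus\{i\}.\tag{2}$$

In particular, a nonzero column stays nonzero when $S$ grows.

## 3 Selective sampling-based SSC

We take batch size one, as in the analysis of [1]. The subgradient violation of a candidate $k$ is then $(|\langle x_k,r_i\rangle|-\lambda)_+$, and the algorithm reads as follows.

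**Algorithm 1** (Representation learning in S⁵C). Start with $S=\varnothing$ and repeat $T$ times:

1. Choose a *probe* $i\in[N]$ and compute $r_i$.
2. Among $k\notin S\cup\{i\}$ with $|\langle x_k,r_i\rangle|>\lambda$, if there are any, add one with the largest value to $S$.

Return $C$ and $W$ for the final $S$.

In [1] the probes are independent and uniform on $[N]$. We call these *uniform probes*. We call $i$ *idle* for the current dictionary if probing it adds nothing. By (1), this means that $|\langle x_k,r_i\rangle|\le\lambda$ for every $k\ne i$.

## 4 Theoretical guarantees

**Definition 1** (Subspace detection property). *An $N\times N$ matrix has SDP if it has no zero column and no false connection. A false connection is a nonzero entry whose row and column belong to different classes.*

If $C$ has SDP, then so does $W$. All proofs are in Appendices A–D, and $0<\delta<1$ throughout.

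### 4.1 Deterministic data model

**Definition 2** (Persistent inradius [1]). *The number $\check r$ is the smallest inradius, within $\mathcal S_\ell$, of $\operatorname{conv}\{\pm x_j:j\in J\}$, over all $\ell$ and all $J\subset S_\ell$ with $|J|\ge d$.*

**Definition 3** (Coherences). *With $P_\ell$ the orthogonal projection onto $\mathcal S_\ell$, let*

$$\mu=\max_\ell\max_{i\in S_\ell,\ j\notin S_\ell}\langle x_i,x_j\rangle,\qquad \nu=\max_\ell\max_{j\notin S_\ell}\|P_\ell x_j\|.$$

The published hypothesis is $0<\mu\le\lambda<\check r$. The published proof, however, applies the coherence bound to a residual rather than a data point [1, supplement, (9)–(10)], so the quantity it uses is $\nu$.

**Theorem 1.** *Assume $N/L>d$ and $\nu\le\lambda<\check r$. Then $C$ has no false connection, and the following hold.*

*(a) With uniform probes and $T\ge L\log(L/\delta)$, with probability at least $1-\delta$ the matrix $C$ has at most $d$ zero columns in each class.*

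*(b) If $T\ge(d+1)L$ and each of the last $(d+1)L$ iterations probes a zero column whenever one exists, then $C$ has SDP.*

*(c) With uniform probes, $\lambda<\check r^2$ and $T\ge2L(d+\log(L/\delta))$, the matrix $W$ has SDP with probability at least $1-\delta$.*

All three bounds on $T$ are at most $T_0$. The rule in (b) keeps the cost linear in $N$, since by (2) the list of zero columns can be updated with $N$ inner products per added point.

The next theorem keeps the algorithm, the upper limit on $\lambda$ and the conclusion of [1]. It confirms that the required number of iterations does not depend on $N$.

**Theorem 2.** *Assume $N/L>d\ge2$ and $\nu\le\lambda<\check r$. With uniform probes and $T\ge2\cdot5^dL(d+\log(L/\delta))$, the matrix $C$ has SDP with probability at least $1-\delta$.*

The following examples account for our departures from the published statement. All of them satisfy its hypotheses on the data and on $\lambda$.

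**Proposition 3.** *For $L=2$ and uniform probes, there are instances of each of the following kinds.*

*(i) For any integer $h\ge1$: $d=16h+2<N/L$ and $0<\mu=\nu=\lambda<\check r^2$, yet $C$ has SDP with probability at most $Td/2^{h+1}$.*

*(ii) $d=9$, $N=20$ and $0<\mu=\nu=\lambda<\check r$, yet $W$ fails SDP with probability at least $0.9^T$.*

*(iii) $d=2$, $N=6$ and $0<\mu=\lambda<\check r$, yet neither $C$ nor $W$ has SDP for any dictionary. This remains so if $\mu$ is defined with absolute values.*

*(iv) $N/L=d$ and $0<\mu=\nu=\lambda<\check r$, yet $C=0$.*

*(v) For any even $N\ge4$: $d=1$ and $0<\mu=\nu=\lambda<\check r$, yet $C$ has SDP with probability at most $T/N$.*

In (i), for fixed $\delta$, the success probability at $T=\lceil T_0\rceil$ tends to zero as $d\to\infty$. This refutes [1, Theorem 1]. It also shows that Theorem 2 needs an exponential factor, and that $W$ cannot be replaced by $C$ in Theorem 1(c).

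In (ii), the failure probability at $T=\lceil T_0\rceil$ is at least $0.9^{37}(\delta/4)^{0.85}$, which exceeds $\delta$ for small $\delta$. So the published theorem also fails when read as a statement about $W$. Parts (iii)–(v) explain the use of $\nu$ and the conditions $N/L>d$ and $d\ge2$.

The examples locate two further gaps in the supplement of [1]. Its Lemma 2 asserts that no point is idle until its class has $d$ selected points, which fails in (ii). Its inequality (32) lets a point serve as its own neighbor, which overlooks the zero column in (i).

### 4.2 Random data model

In the semi-random model, the points are independent and uniform on the unit spheres of their subspaces. Put $\rho=N/(dL)$. For orthogonal subspaces, [1, Theorem 2] asserts SDP with probability at least $1-\delta-Le^{-d\sqrt\rho}$ whenever $T\ge T_0$, $4<\log\rho<4d$ and $\lambda<\frac18\sqrt{(\log\rho)/d}$. This result is deduced from the main theorem, and it fails as well.

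**Proposition 4.** *Take two orthogonal subspaces, $\rho=3^d$, $\lambda=1/8$, $\delta=1/2$ and $T=\lceil T_0\rceil$. The probability that $C$ or $W$ has SDP tends to zero as $d\to\infty$.*

## 5 Conclusion

Under a point-to-subspace coherence bound, S⁵C makes no false connections, so zero columns are the only obstacle to SDP. Uniform probes quickly remove all but $d$ of them per class, but can take exponentially long to remove the last one. Probing the zero columns directly removes all of them in $(d+1)L$ iterations.

# Appendices

**Outline.** Appendices A and B prove Theorems 1 and 2. Both assume $N/L>d$ and $\nu\le\lambda<\check r$. Appendices C and D prove Propositions 3 and 4. We write $A_\ell=S\cap S_\ell$ for the selected points of a class.

## Appendix A: Deterministic data model

Let $J\subset S_\ell$ have $d$ elements. The symmetric convex hull of its points contains the ball of radius $\check r>0$ about the origin in $\mathcal S_\ell$, so these points form a basis. For nonzero $v=\sum_{j\in J}a_jx_j$, the vector $\check rv/\|v\|$ lies in that hull. Taking its inner product with $v$, and reading off its coefficients, gives respectively

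$$\max_{j\in J}|\langle x_j,v\rangle|\ge\check r\|v\|,\tag{3}$$

$$\|v\|\ge\check r\|a\|_1.\tag{4}$$

**Lemma 1.** *For any dictionary and any $i\in S_\ell$, column $c_i$ is supported in $S_\ell$, and probing $i$ can add only a point of $S_\ell$.*

*Proof.* Let $t=\sum_{j\notin S_\ell}|C_{ji}|$. From $F_i(c_i)\le F_i(0)=\frac12$ we get

$$\|r_i\|+\lambda t\le\tfrac12+\tfrac12\|r_i\|^2+\lambda t\le1.$$

Deleting the coefficients outside $S_\ell$ leaves the residual $z=r_i+\sum_{j\notin S_\ell}C_{ji}x_j\in\mathcal S_\ell$, so $\|z\|=\|P_\ell z\|\le\|r_i\|+\lambda t$. If $t>0$, then

$$\tfrac12\|z\|^2-\tfrac12\|r_i\|^2\le\lambda t\big(\|r_i\|+\tfrac12\lambda t\big)<\lambda t,$$

so the deletion lowers $F_i$, a contradiction. Hence $t=0$ and $r_i\in\mathcal S_\ell$. For $k\notin S_\ell$ it follows that $|\langle x_k,r_i\rangle|\le\nu\|r_i\|\le\lambda$. ∎

**Lemma 2.** *If $i\in S_\ell$ and $c_i=0$, then $|A_\ell\setminus\{i\}|<d$ and $i$ is not idle.*

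*Proof.* Here $r_i=x_i$. By (3), any $d$ points of $S_\ell$ include one with $|\langle x_j,r_i\rangle|\ge\check r>\lambda$. By (1), $A_\ell\setminus\{i\}$ includes no such point, so it has fewer than $d$ elements. The set $S_\ell\setminus\{i\}$ has at least $d$ elements, so it does include one. ∎

**Proof of Theorem 1.** Lemma 1 excludes false connections, so only zero columns remain to be considered.

*(a)* With probability at least $1-Le^{-T/L}\ge1-\delta$, every class is probed. By Lemmas 1 and 2, the first probe of a class adds a point $j$ of that class. By (2), every zero column $i\ne j$ then satisfies $|\langle x_i,x_j\rangle|\le\lambda$. By (3) with $v=x_j$, fewer than $d$ points of the class do so.

*(b)* By Lemmas 1 and 2, a zero column in $S_\ell$ requires $|A_\ell|\le d$, and probing it increases $|A_\ell|$. So each class admits at most $d+1$ such probes, and has no zero column after that many. Since nonzero columns stay nonzero, no zero column survives $(d+1)L$ iterations.

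*(c)* Let $i\in S_\ell$, and suppose $|\langle x_j,r_i\rangle|\le\lambda$ for $d$ indices $j\in S_\ell$. Then $c_i$ has at least $d$ nonzero entries. Otherwise $r_i$ would be a combination of at most $d$ points of the class with coefficient $1$ on $x_i$, and (3) and (4) would give $\lambda\ge\check r\|r_i\|\ge\check r^2$.

In particular, no point of $S_\ell$ is idle while $|A_\ell|<d$. Thus $d$ probes of the class ensure $|A_\ell|\ge d$. By Lemma 2, a column $u\in S_\ell$ of $C$ can then vanish only if $|A_\ell|=d$ and $u\in A_\ell$. In that case take any $i\in S_\ell\setminus A_\ell$. By (1) and the previous paragraph, $c_i$ uses all of $A_\ell$, so $W_{iu}>0$.

Finally, the number $Z$ of probes of a given class satisfies

$$\mathbb P(Z<d)\le2^d\,\mathbb E\,2^{-Z}=2^d\Big(1-\frac1{2L}\Big)^T\le e^{d-T/(2L)}\le\delta/L.$$

A union bound over the classes completes the proof. ∎

## Appendix B: Uniform probes

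**Lemma 3.** *If $d\ge2$ and $|A_\ell|\le d$, then $S_\ell$ has fewer than $5^d$ idle points.*

*Proof.* Group the idle points by the sign vectors of their columns. Fix a group and let $J\subset A_\ell$ be its support, which is nonempty by Lemma 2. By (1), all residuals in the group have the same projection $q$ onto $\operatorname{span}\{x_j:j\in J\}$, and $\|q\|\ge\lambda$. Write $r_i=q+p_i$. The $p_i$ lie in the orthogonal complement of this span in $\mathcal S_\ell$, which has dimension $d-|J|$.

For distinct $i,k$ in the group, idleness, (1) and the triangle inequality give

$$\lambda\ge\langle r_i,x_k\rangle=\langle r_i,r_k\rangle+\lambda\|c_k\|_1\ge\langle r_i,r_k\rangle+\lambda(1-\|r_k\|).$$

Hence $2\langle r_i,r_k\rangle\le2\lambda\|r_k\|\le\lambda^2+\|r_k\|^2$, that is,

$$2\langle p_i,p_k\rangle+\big(\|q\|^2-\lambda^2\big)\le\|p_k\|^2.\tag{5}$$

If $p_k=0$, then (5) forces $\|q\|=\lambda$. Every $x_j$ with $j\in J$ is then parallel to $q$, since $|\langle x_j,q\rangle|=\lambda$. So is $x_k=q+\sum_{j\in J}C_{jk}x_j$. This is impossible, because $k\notin J$ and any $d\ge2$ points of the class are independent.

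So in a group with at least two members, all $p_i$ are nonzero. By (5) and symmetry, $\langle p_i,p_k\rangle\le\frac12\|p_i\|\|p_k\|$. The open balls of radius $\frac12$ about the points $p_i/\|p_i\|$ are therefore disjoint, and they lie in a ball of radius $\frac32$. Comparing volumes, the group has at most $3^{d-|J|}$ members, a bound that also holds for singletons. The total is at most $\sum_{s=1}^d\binom ds2^s3^{d-s}<5^d$. ∎

**Proof of Theorem 2.** Fix $\ell$, and let $E_t$ be the event that $S_\ell$ has a zero column after $t$ iterations. These events decrease with $t$. On $E_t$, Lemmas 2 and 3 show that $|A_\ell|\le d$, that some point of the class is not idle, and that at most $5^d-1$ are idle. The next probe therefore enlarges $A_\ell$ with conditional probability at least $p=5^{-d}/L$.

Consequently, the expectation of $\mathbf 1_{E_t}2^{-|A_\ell|}$ is multiplied by at most $1-p/2$ at each iteration. Thus

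$$\mathbb P(E_T)\le2^d(1-p/2)^T\le e^{d-pT/2}\le\delta/L.$$

A union bound and Lemma 1 complete the proof. ∎

## Appendix C: Counterexamples

We prove Proposition 3. Except in (iii), we construct one class $\{x_j\}\subset\mathbb R^d$ and use the two isometric copies

$$\{(x_j,0)\}\qquad\text{and}\qquad\{(\lambda x_j,\sqrt{1-\lambda^2}\,x_j)\}$$

in $\mathbb R^{2d}$. Then $\mu=\nu=\lambda$, and $\check r$ does not depend on $\lambda$. The proof of Lemma 1 uses only $\nu\le\lambda$, so the classes do not interact and it suffices to follow the first.

### Proof of (i)

We construct a basis containing an isolated point, together with exponentially many other points whose probes select only basis points.

*The basis.* There are $2^h$ sets $H_k\subset[16h]$ of size $h$ whose pairwise intersections have size less than $h/2$. To find them, choose graphs of functions $[h]\to[16]$ greedily. Each choice rules out at most $2^h16^{h/2}=8^h$ of the $16^h$ functions.

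Let $e_0,e_1,\dots,e_{16h},u$ be orthonormal. Let $B$ be the basis consisting of $e_0$, $u$ and $b_j=(e_0+e_j)/\sqrt2$ for $j\in[16h]$. Define $w_k$ to have inner product $+1$ with $e_0$ and with each $b_j$, $j\in H_k$, and inner product $-1$ with the rest of $B$. For $j\ge1$, its $e_j$-coordinate is $\sqrt2-1$ if $j\in H_k$ and $-\sqrt2-1$ otherwise.

*The other points.* By the intersection bound, the vectors $v_k=\sum_{j\in H_k}e_j$ satisfy

$$\langle w_i,v_k\rangle<0,\qquad\|v_i\|<\|v_i-v_k\|\qquad(i\ne k).\tag{6}$$

Give each $v_k$ small negative coordinates on $u$ and on all $e_j$ with $j\in[16h]\setminus H_k$, preserving (6). Put

$$y_k=\sqrt{1-\eta^2\|v_k\|^2}\,e_0+\eta v_k.$$

For small $\eta>0$, the following hold.

1. Among the points of $B$ and the $y_k$ with $k\ne i$, the point $e_0$ has strictly the largest absolute inner product with $y_i$. This follows from the second inequality in (6).
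2. Every unit vector $r\perp e_0$ satisfies $\max_k|\langle r,y_k\rangle|<1/\sqrt{2d}\le\max_{b\in B}|\langle r,b\rangle|$.
3. In the basis $B$, the coefficient of $y_k$ on each $b$ is nonzero and has sign $\langle w_k,b\rangle$.
4. For $i\ne k$ we have $0<\langle w_i,y_k\rangle<1$, by the first inequality in (6).

These conditions are open in the $y_k$. Perturb the $y_k$ on the sphere so that any $d$ points of the class $B\cup\{y_k\}$ are independent. Then $\check r>0$.

*The run.* We claim that for all small enough $\lambda$, probes of the $y_i$ select only points of $B$. By property 1, the first such probe selects $e_0$. Suppose now that the selected set $A$ satisfies $e_0\in A\subset B$, and that $y_i$ is probed.

If $A\ne B$, then by (1) the residual tends, as $\lambda\to0$, to the projection of $y_i$ onto $A^\perp$. This projection is orthogonal to $e_0$, and it is nonzero by property 3. By property 2, for small $\lambda$ some $b\in B$ has a larger absolute inner product with the residual than every $y_k$. If this value exceeds $\lambda$, then $b\notin A$ by (1), so $b$ is a candidate. Either way, no $y_k$ is added.

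If $A=B$, then for small $\lambda$ the coefficients of $y_i-\lambda w_i$ in $B$ have the signs in property 3. By (1), the residual is $\lambda w_i$. By property 4, $y_i$ is idle.

There are finitely many pairs $(A,i)$, so a single $\lambda\in(0,\check r^2)$ works for all of them. This proves the claim.

Since $u$ is orthogonal to the rest of $B$, its column stays zero unless some point of $B$ is probed. This has probability at most $Td/N\le Td/2^{h+1}$. ∎

### Proof of (ii)

In $\mathbb R^5\oplus\mathbb R^4$, let $e_1,\dots,e_5$ be an orthonormal basis of the first summand. Let $f_1,\dots,f_5$ be unit vectors in the second with pairwise inner products $-\frac14$. Then $\sum_kf_k=0$ and $\sum_k\langle f_k,b\rangle^2=\frac54\|b\|^2$ for $b\in\mathbb R^4$. Take $\lambda=1/20$ and the ten points

$$x_k^\pm=(3e_k\pm f_k)/\sqrt{10}.$$

To bound $\check r$, suppose $|\langle v,x\rangle|\le1$ for nine of the points, the omitted one being in pair 1. Put $a_k=\langle v,e_k\rangle$ and $g_k=\langle v,f_k\rangle$. For $k\ge2$ we have $3|a_k|+|g_k|\le\sqrt{10}$. Hence $|g_1|\le4\sqrt{10}$, and the remaining point of pair 1 gives $3|a_1|\le5\sqrt{10}$. Thus

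$$\|v\|^2\le\sum_k(a_k^2+g_k^2)\le40+160+\tfrac{250}9<400.$$

So the symmetric hull of any nine points has support function greater than $1/20$ on the unit sphere, and $\check r>\lambda$.

Points of different pairs have inner product $\pm1/40$, and partners have inner product $4/5$. If the partner of a point is not selected, its column is zero and probing it selects the partner. If the partner is selected, putting coefficient $3/4$ on it leaves a residual whose inner products with the other pairs are $\pm7/160$. Since $7/160<\lambda$, this column satisfies (1) and the point is idle.

Hence a point is selected only when its partner is probed. With probability $0.9^T$, pair 1 is never probed. Its rows and columns in $C$ then vanish, and so do its columns in $W$. ∎

### Proof of (iii)

In $\mathbb R^3$, let $x(\theta)=\sin\theta\,e_0+\cos\theta\,e_1$. The first class consists of $x_j=x(\theta_j)$ with $(\theta_1,\theta_2,\theta_3)=(3\varepsilon,-\varepsilon,-3\varepsilon)$. The second consists of $\eta e_0+\sqrt{1-\eta^2}\,e_2$ for $\eta\in\{0.25,0.28,0.3\}$. Set $\lambda=\mu$. For small $\varepsilon>0$,

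$$\lambda=0.3\sin3\varepsilon<\sin\varepsilon=\check r.$$

Suppose $W$ has SDP. Then $S$ meets both classes, and each column minimizes its objective within its own class. Let $(i,j)=(1,2)$ if $2\in S$. Otherwise let $(i,j)=(1,3)$ if $3\in S$, and $(i,j)=(2,1)$ if not. Put $\gamma=\theta_i-\theta_j$, so that $|\gamma|\ge4\varepsilon$.

Representing $x_i$ by $(\cos\gamma-\lambda)x_j$ leaves the residual

$$r=\lambda x_j+\sin\gamma\;x(\theta_j+\pi/2).$$

This representation satisfies (1) within the class. Indeed, another point is available only when $j=2$ and $3\in S$, and then $\langle x_3,r\rangle=\lambda\cos2\varepsilon-\sin2\varepsilon\sin4\varepsilon\in(0,\lambda)$. So $r_i=r$.

But every point $y$ of the second class has

$$|\langle y,r\rangle|\ge\tfrac14|\langle e_0,r\rangle|\ge\varepsilon-O(\varepsilon^2)>\lambda.$$

One such point is selected, contradicting (1). ∎

### Proof of (iv) and (v)

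For (iv), take an orthonormal basis, so that $\check r=1/\sqrt d$, and let $\lambda=\check r/2$. Then $C=0$ by (2).

For (v), take $N/2$ copies of a unit vector $x$, so that $\check r=1$, and let $\lambda=1/2$. Once the first point $j$ of the class is selected, every other point of the class has residual $\lambda x$ and is idle. Column $j$ stays zero unless $j$ is probed later, which has probability at most $T/N$. ∎

## Appendix D: Random data model

**Proof of Proposition 4.** Each class has $n=d3^d$ points. For a fixed unit vector $y$ and a uniform unit vector $x$ in $\mathbb R^d$, we have $\mathbb E\langle x,y\rangle^4=3/(d(d+2))$. Hence $\mathbb P(|\langle x,y\rangle|>1/8)\le3\cdot8^4/d^2$.

Hoeffding's inequality states that the mean of $m$ independent indicators exceeds its expectation by $s$ with probability at most $e^{-2ms^2}$. Apply it conditionally on each data point, with $m=n-1$ and $s=d^{-2}$. With probability at least $1-2ne^{-2(n-1)/d^4}$, which tends to one, every point has absolute inner product greater than $\lambda$ with only $O(n/d^2)$ others.

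On this event, since $|S|\le T=O(d)$, criterion (2) leaves $C$ with $O(n/d)$ nonzero columns. The matrix $W$ has at most $T$ more. For large $d$, both matrices therefore have zero columns. ∎
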